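# Sharp Rates of Universality for Kernels on Non-Standard Input Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor kernels and Gaussian-type kernels are known to be universal on compact metric spaces that are continuously and injectively mapped into a Hilbert space. Universality does not say, however, how large a norm in the reproducing kernel Hilbert space (RKHS) is needed to reach a given accuracy. We bound this norm explicitly for every such input space and every continuous target. For Lipschitz targets and input spaces with metric entropy $O(\varepsilon^{-p})$, $p\neq2$, we determine the worst-case order of its logarithm up to constant factors. For a Gaussian-type kernel of fixed width, this order is $\varepsilon^{-1-p/2}(\ln\frac1\varepsilon)^{3/2-1/p}$ if $p<2$ and $\varepsilon^{-p}\ln\frac1\varepsilon$ if $p>2$. On convex input spaces it is $\varepsilon^{-\max\{1,p\}}\ln\frac1\varepsilon$ for $p\notin\{1,2\}$. We apply these results to kernels on probability measures and on signals.

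## 1 Introduction

Support vector machines (SVMs) are often used with inputs that are distributions or functions. A standard construction maps the input space $X$ into a Hilbert space $\mathcal H$ by a map $\rho$ and then uses a Gaussian or Taylor kernel on $\mathcal H$. Christmann and Steinwart [5, Theorems 2.1 and 2.2] proved that the resulting kernel is *universal*, that is, its RKHS is dense in $C(X)$, if $X$ is compact, $\rho$ is continuous and injective, and all Taylor coefficients are positive. They named non-compact spaces and quantitative approximation results as open directions. The work closest to these questions is the following.

- Guella [8], Wynne and Duncan [20], and Ziegel, Ginsbourger and Dümbgen [23] showed that Gaussian and other radial kernels separate measures on a whole Hilbert space. These results remove compactness but are qualitative.
- Learning rates for distributional inputs are known under assumptions that tie the target to the RKHS [17], and for classification under a geometric noise assumption [6].
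- For $X\subset\mathbb R^d$, Smale and Zhou [16] showed that a Gaussian kernel of fixed width approximates Sobolev functions at logarithmic rates. Dual inequalities between Wasserstein and kernel distances on $\mathbb R^d$ are studied in [19, 13].
- Rates for Hölder functionals on particular classes of functions are known for neural networks [15, 22]. These do not bound RKHS norms.

To our knowledge, the order of the RKHS norm needed to approximate Lipschitz functions by the kernels of [5] has not been determined for infinite dimensional input spaces.

*We give a quantitative version of the theorem of Christmann and Steinwart, together with matching lower bounds.* We extend the target from an $\varepsilon$-net by the nearest neighbor rule, smooth it twice, and truncate the Taylor series of the result. A Gaussian smoothing controls the Taylor coefficients independently of the dimension, while a band-limited smoothing controls the degree at which we may truncate. The latter comes from a Dirichlet eigenvalue problem, an idea from the multivariate Jackson theorems of Newman and Shapiro [12] and Yudin [21]. We use the Ornstein–Uhlenbeck operator in place of the Laplacian and measure the noise only in the directions between net points. The logarithmic Sobolev inequality then reduces the problem to a small ball probability.

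Section 2 states the results and gives examples, Section 3 discusses consequences and remaining gaps, and Section 4 contains the proofs.

## 2 Main result

Let $X$ be a compact metric space, $\mathcal H$ a separable real Hilbert space, and $\rho:X\to\mathcal H$ continuous and injective. After rescaling we may assume that $W:=\rho(X)$ lies in the closed unit ball $B_{\mathcal H}$. Since $\rho:X\to W$ is a homeomorphism, we identify $X$ with $W$. In particular, all metric notions refer to $\|\rho(x)-\rho(x')\|_{\mathcal H}$. We consider the Taylor kernels

$$k(x,x'):=\sum_{l=0}^\infty a_l\langle\rho(x),\rho(x')\rangle^l,\qquad a_l>0,\quad \sum_l a_l<\infty,\tag{1}$$

and the Gaussian-type kernels

$$k_\sigma(x,x'):=\exp\big(-\sigma^2\|\rho(x)-\rho(x')\|^2\big),\qquad\sigma>0.\tag{2}$$

We write $H$ for the RKHS, and $\mathcal N(W,\delta)$ for the least number of closed $\delta$-balls with centers in $W$ that cover $W$. A *modulus* of $f$ is a concave non-decreasing function $\omega$ with $|f(x)-f(x')|\le\omega(\|x-x'\|)$ on $W$.

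**Theorem 2.1** *There is an absolute constant $C$ with the following property. Let $k$ be of the form (1), let $0<\varepsilon\le1/e$, and put*

$$m:=\ln\frac{\mathcal N(W,\varepsilon)}{\varepsilon},\qquad n:=\Big\lceil Cm+\frac{C\sqrt m}{\varepsilon}\Big(1+\int_\varepsilon^1\sqrt{\ln\mathcal N(W,\delta)}\,d\delta\Big)\Big\rceil .$$

*Then there is a linear map $C(X)\to H$, $f\mapsto h$, such that for every modulus $\omega$ of $f$,*

$$\|f-h\|_\infty\le\omega(9\varepsilon)+\varepsilon\|f\|_\infty,\qquad \|h\|_H^2\le\|f\|_\infty^2\,\max_{0\le l\le n}\frac{(m/\varepsilon^2)^l}{l!\,a_l}.\tag{3}$$

Every $f\in C(X)$ has a modulus with $\omega(0+)=0$, so Theorem 2.1 contains the universality of (1). It also contains that of (2), because multiplication by $\exp(-\sigma^2\|\rho(\cdot)\|^2)$ maps the RKHS for $a_l=(2\sigma^2)^l/l!$ isometrically onto the RKHS of $k_\sigma$.

To discuss optimality, let $\mathrm{Lip}$ be the set of 1-Lipschitz functions $W\to[-1,1]$, and define

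$$A_k(\varepsilon):=\sup_{f\in\mathrm{Lip}}\ \inf\big\{\|h\|_H: h\in H,\ \|f-h\|_\infty\le\varepsilon\big\}.$$

We call $k$ *regular* if it is of the form (2), or of the form (1) with $\ln(1/a_l)\asymp l\ln l$ as $l\to\infty$. The exponential kernel is an example. The symbols $\preceq,\succeq,\asymp$ denote asymptotic inequalities up to constant factors, which may depend on $k$, $W$ and $p$. We abbreviate $L:=\ln(1/\varepsilon)$ and consider, for $p>0$, the entropy condition

$$\ln\mathcal N(W,\delta)\le a\,\delta^{-p}\qquad\text{for some }a>0\text{ and all }\delta>0.\tag{4}$$

**Theorem 2.2** *For $p\ne2$ define*

$$R_p(\varepsilon):=\begin{cases}\varepsilon^{-1-p/2}L^{3/2-1/p},&0<p<2,\\ \varepsilon^{-p}L,&p>2.\end{cases}$$

*Then the following statements hold as $\varepsilon\to0$:*

i) *If $W$ satisfies (4) and $k$ is regular, then $\ln A_k(\varepsilon)\preceq R_p(\varepsilon)$.*

ii) *There is a compact $W\subset B_{\ell_2}$ satisfying (4) on which $\ln A_k(\varepsilon)\asymp R_p(\varepsilon)$ for every regular $k$.*

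In many applications $W$ is convex. For $p<2$ this lowers the exponent.

**Theorem 2.3** *Let $k$ be regular, and let $W$ be convex and satisfy (4) with $p\notin\{1,2\}$. Then:*

i) $\ln A_k(\varepsilon)\preceq\varepsilon^{-\max\{1,p\}}L$.

ii) *If $p<1$, the reverse inequality holds for every such $W$ with at least two points. If $p>1$, it holds for every ellipsoid whose $j$-th semi-axis is of order $j^{-1/p}$.*

On an individual input space with large entropy, no other kernel does much better.

**Corollary 2.4** *Let $k$ be regular and $\ln\mathcal N(W,\varepsilon)\asymp\varepsilon^{-p}$.*

i) *If $p>2$, or if $W$ is convex and $1<p<2$, then $\varepsilon^{-p}\preceq\ln A_k(\varepsilon)\preceq\varepsilon^{-p}L$. The lower bound holds for every bounded kernel on $X$.*

ii) *If $p\ge2$, or if $W$ is convex and $p>0$, then $\ln A_k(\varepsilon)=\varepsilon^{-\max\{1,p\}+o(1)}$.*

We now apply these results to the three examples of [5].

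**Example 1: kernels on probability measures.** Let $X$ be the set of Borel probability measures on $\Omega:=[0,1]^d$ with the weak topology. Let $\rho(\mathrm P):=\mathbb E_{\mathrm P}\Phi_\Omega$, where $\Phi_\Omega$ is the canonical feature map of a continuous characteristic kernel $k_\Omega\le1$. Then $W$ is convex.

Suppose that $k_\Omega$ is Gaussian. Truncating its Taylor feature map at degree $l$ gives a subspace of dimension at most $(l+1)^d$ within distance $O(e^{-l})$ of every point of $\Phi_\Omega(\Omega)$, and hence of $W$. Thus $\ln\mathcal N(W,\varepsilon)\preceq L^{d+1}$, and Theorem 2.3 gives

$$\ln A_{k_\sigma}(\varepsilon)\asymp\varepsilon^{-1}\ln(1/\varepsilon).\tag{5}$$

Although $X$ is infinite dimensional, this is the same order as on an interval.

Suppose instead that the RKHS of $k_\Omega$ is the Sobolev space of order $s>d/2$. Its unit ball has entropy of order $\varepsilon^{-d/s}$ in $C(\Omega)$ [3]. By duality [1], the absolutely convex hull of $W$ has entropy of the same order, and by (11) below so does $W$. Hence (5) holds for $s>d$, and $\ln A_{k_\sigma}(\varepsilon)=\varepsilon^{-d/s+o(1)}$ for $s\le d$.

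**Example 2: kernels based on Fourier transforms.** Let $X$ be as above and $\rho(\mathrm P):=\hat{\mathrm P}\in L_2(\mu)$, where $\mu$ is the standard normal distribution on $\mathbb R^d$. The induced distance is that of Example 1 for a Gaussian $k_\Omega$. Thus (5) holds again.

**Example 3: kernels for signal processing.** Let $X$ be the image of the unit ball of $L_2([0,1])$ under a smoothing operator of norm at most one with singular values of order $j^{-s}$, $s>0$, and let $\rho:=\mathrm{id}$. Then $X$ is an ellipsoid and satisfies (4) with $p=1/s$, see [4, Section 1.3]. For $s\notin\{1/2,1\}$ we obtain

$$\ln A_{k_\sigma}(\varepsilon)\asymp\varepsilon^{-\max\{1,1/s\}}\ln(1/\varepsilon).$$

## 3 Discussion

Bounds on $A_k$ supply the approximation term in oracle inequalities for SVMs. Suppose that $\ln A_k(\varepsilon)\preceq\varepsilon^{-\tau}L$. If $\varepsilon$ is a large multiple of $(\ln\ln\frac1\lambda/\ln\frac1\lambda)^{1/\tau}$, then $A_k(\varepsilon)\le\lambda^{-1/4}$ for small $\lambda$. Hence, uniformly over $f\in\mathrm{Lip}$ and all distributions $\mathrm P_X$,

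$$\inf_{h\in H}\ \lambda\|h\|_H^2+\|h-f\|_{L_2(\mathrm P_X)}^2\preceq\Big(\frac{\ln\ln(1/\lambda)}{\ln(1/\lambda)}\Big)^{2/\tau}.$$

Likewise, the 1-Wasserstein distance of two distributions on $W$ is at most $2\varepsilon$ plus $A_k(\varepsilon)$ times the distance of their kernel means.

Two gaps remain. At the borderline values $p=2$ and, for convex sets, $p=1$, we determine the power of $\varepsilon$ but not the logarithmic factor. Moreover, Corollary 2.4 leaves a factor $L$ open for individual sets, although ellipsoids show that this factor cannot be removed in general.

## 4 Proofs

The kernel (1) has the feature map $x\mapsto(\sqrt{a_l}\,x^{\otimes l})_{l\ge0}$ into $\bigoplus_l\mathcal H^{\otimes l}$. Hence $H$ consists of the functions

$$h(x)=\sum_{l\geq 0}\langle v_l,x^{\otimes l}\rangle,\qquad\text{with}\quad\|h\|_H^2=\min\sum_{l\geq0}\|v_l\|^2/a_l<\infty,\tag{6}$$

where the minimum is over all such representations.

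For the upper bounds, fix $\varepsilon\le1/e$ and an $\varepsilon$-net $T\subset W$ with $\mathcal N(W,\varepsilon)$ points. Let $m\ge1$ be as in Theorem 2.1, and put $\beta:=m/\varepsilon^2$ and $E:=\operatorname{span}T$. Let $g$ be a standard Gaussian vector and $(B_t)$ a standard Brownian motion in $E$. For finite non-empty $S\subset E$ we write

$$\|\xi\|_S:=\max_{x\in S}|\langle\xi,x\rangle|,\qquad S^\circ:=\{\xi\in E:\|\xi\|_S\le1\},\qquad w(S):=\mathbb E\|g\|_S .$$

Let $U$ consist of $0$ and the vectors $(t-t')/\|t-t'\|$ for distinct $t,t'\in T$. Since $U$ is symmetric and $|U|\le e^{2m}$,

$$\ln\mathbb Ee^{\theta\|g\|_U}\le2m+\theta^2/2\quad(\theta>0),\qquad\text{and thus}\quad w(U)\le2\sqrt m.\tag{7}$$

The same holds for every orthogonal projection of $g$. We call an $E$-valued random vector $Z$ *admissible for $S$* if its characteristic function vanishes outside $S^\circ$, and define

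$$\Gamma(S):=\inf\{\mathbb E\|Z\|_U: Z\text{ is admissible for }S\}.$$

The first lemma is a form of the Bargmann isometry [2].

**Lemma 4.1** *Let $\phi:E\to\mathbb C$ be bounded and measurable. Then $F(x):=\mathbb E\phi(x+g/\sqrt\beta)$ extends to an entire function with $|F(x+iy)|\le\|\phi\|_\infty e^{\beta\|y\|^2/2}$. Its Taylor expansion $F(x)=\sum_l\langle v_l,x^{\otimes l}\rangle$ with symmetric tensors $v_l$ satisfies $\sum_l l!\,\beta^{-l}\|v_l\|^2\le\|\phi\|_\infty^2$.*

**Proof:** Extend the inner product bilinearly. A change of variables gives

$$F(z)=\mathbb E\big[\phi(g/\sqrt\beta)\exp\big(\sqrt\beta\langle g,z\rangle-\beta\langle z,z\rangle/2\big)\big]$$

for real $z$. The right-hand side is entire, and taking absolute values gives the first bound. The generating function of the Hermite polynomials yields $F(z)=\sum_\alpha c_\alpha\beta^{|\alpha|/2}z^\alpha/\sqrt{\alpha!}$, where the $c_\alpha$ are the coefficients of $\phi(\cdot/\sqrt\beta)$ in the orthonormal Hermite basis. The symmetric tensors representing the monomials $z^\alpha$, $|\alpha|=l$, are orthogonal and have squared norms $\alpha!/l!$. Hence $l!\,\beta^{-l}\|v_l\|^2=\sum_{|\alpha|=l}|c_\alpha|^2$, and Bessel's inequality finishes the proof. ∎

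**Proposition 4.2** *The conclusion of Theorem 2.1 holds for every integer $n\ge8m+3\Gamma(T)/\varepsilon$.*

**Proof:** Put $b:=1+\Gamma(T)/\varepsilon$. Dividing a nearly optimal admissible vector by $b$, we find $Z$, independent of $g$, such that $\mathbb E\|Z\|_U\le\varepsilon$ and the characteristic function of $Z$ vanishes outside the compact convex set $bT^\circ$. Let $\pi:E\to T$ be a measurable nearest point map, and let $\Pi$ be the orthogonal projection onto $E$. Define

$$\phi(y):=\mathbb Ef(\pi(y+Z)),\qquad F(y):=\mathbb E\phi(y+g/\sqrt\beta)=\sum_l\langle v_l,y^{\otimes l}\rangle,\qquad y\in E,$$

and $h(x):=\sum_{l\le n}\langle v_l,x^{\otimes l}\rangle$ for $x\in W$. Then $h$ depends linearly on $f$, and (6) and Lemma 4.1 give the norm bound in (3).

Now fix $x\in W$, choose $t\in T$ with $\|x-t\|\le\varepsilon$, and write $\Pi x=t+v$, so that $\|v\|\le\varepsilon$. We first compare $f(x)$ with $F(\Pi x)$. Let $Y:=Z+g/\sqrt\beta$ and $\hat t:=\pi(\Pi x+Y)$. By (7), $\mathbb E\|Y\|_U\le3\varepsilon$. From $\|\Pi x+Y-\hat t\|\le\|\Pi x+Y-t\|$ we obtain $\|\hat t-t\|^2\le2\langle v+Y,\hat t-t\rangle$, and hence $\|\hat t-t\|\le2\varepsilon+2\|Y\|_U$. Thus $\mathbb E\|x-\hat t\|\le9\varepsilon$. Since $F(\Pi x)=\mathbb Ef(\hat t)$, Jensen's inequality gives

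$$|f(x)-F(\Pi x)|\le\omega(9\varepsilon).$$

Next we compare $F(\Pi x)$ with $h(x)$. The function $\phi$ is bounded by $\|f\|_\infty$, and its distributional Fourier transform is supported in $bT^\circ$. By the Paley–Wiener–Schwartz theorem, $\phi$ is entire, and for $y\in E$ the function $\zeta\mapsto\phi(y+\zeta t)$ has exponential type at most $b$. The Phragmén–Lindelöf principle therefore gives

$$|\phi(y+\zeta t)|\le\|f\|_\infty e^{b|\zeta|},\qquad y\in E,\ \zeta\in\mathbb C.$$

By analytic continuation, $F(\zeta t+\cdot)$ is the Gaussian smoothing of $\phi(\zeta t+\cdot)$. Applying Lemma 4.1 to this smoothing at the point $\zeta v$, and using $\beta\|v\|^2\le m$, we find

$$|F(\zeta\,\Pi x)|\le\|f\|_\infty\exp\big(b|\zeta|+m|\zeta|^2/2\big).$$

Since $v_l\in E^{\otimes l}$, the $l$-th Taylor coefficient of $\zeta\mapsto F(\zeta\,\Pi x)$ is $\langle v_l,x^{\otimes l}\rangle$. Cauchy's estimate on $|\zeta|=e$ bounds its absolute value by $\|f\|_\infty e^{3b+4m-l}$. As $n\ge3b+5m$, summation over $l>n$ yields $|F(\Pi x)-h(x)|\le e^{-m}\|f\|_\infty\le\varepsilon\|f\|_\infty$. ∎

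It remains to estimate $\Gamma(T)$. We begin with some elementary rules.

**Lemma 4.3** *$\Gamma$ is monotone under inclusion, $\Gamma(S+S')\le2\Gamma(S)+2\Gamma(S')$, and $\Gamma(S)\le C\sum_{x\in S}\|x\|$ with an absolute constant $C$.*

**Proof:** Monotonicity is clear. If $Z$ and $Z'$ are independent and admissible for $S$ and $S'$, then the characteristic function of $2Z+2Z'$ vanishes outside $\frac12S^\circ\cap\frac12S'^\circ\subset(S+S')^\circ$. For the last claim, let $\vartheta_x$, $x\in S$, be independent with density proportional to $(\sin(t/4)/t)^4$. They are integrable, and their characteristic functions vanish outside $[-1,1]$. Hence $\sum_{x\in S}\vartheta_xx$ is admissible for $S$. ∎

The next estimate is the main step.

**Proposition 4.4** *For $s>0$ let $\Lambda_S(s):=-\ln\mathbb P\big(\sup_{t\le1}\|B_t\|_S<s\big)$. Then*

$$\Gamma(S)\le6s\sqrt{m+\Lambda_S(s)}.\tag{8}$$

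*In particular, $\Gamma(S)\le17\sqrt m\,w(S)$.*

**Proof:** We may assume $S\ne\{0\}$. We work in $E':=\operatorname{span}S$, with dimension $D$ and standard Gaussian measure $\gamma$, and replace $B$ by its projection onto $E'$. Write $\Lambda:=\Lambda_S(s)$. The set $O:=\{\xi\in E':\|\xi\|_S<2s\}$ is bounded, open, convex and symmetric. Let

$$\lambda_1:=\inf\Big\{\int\|\nabla\chi\|^2d\gamma:\ \chi\in C_c^\infty(O)\text{ real},\ \int\chi^2d\gamma=1\Big\}.$$

The stationary Ornstein–Uhlenbeck process $e^{-t}B_{e^{2t}}$ has the Dirichlet form $\int\|\nabla\chi\|^2d\gamma$. When it is killed on leaving $O$, its semigroup has norm $e^{-\lambda_1t}$ on $L_2(O,\gamma)$. By Brownian scaling,

$$e^{-\lambda_1\ln2}\ge\mathbb P\big(e^{-t}B_{e^{2t}}\in O\text{ for }0\le t\le\ln2\big)\ge\mathbb P\Big(\sup_{t\le4}\|B_t\|_S<2s\Big)=e^{-\Lambda}.$$

We can therefore fix $\chi$ as in the infimum with $\int\|\nabla\chi\|^2d\gamma\le2\Lambda+1$.

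Put $\psi_0(\xi):=(2\pi)^{-D/4}e^{-\|\xi\|^2/4}$ and $\psi:=\chi\psi_0$. Consider the unitary Fourier transform

$$\mathcal F\psi(z):=(4\pi)^{-D/2}\int\psi(\xi)e^{-i\langle z,\xi\rangle/2}\,d\xi,$$

and write $\mathcal F\psi=\tilde\chi\psi_0$. The operator $(\mathsf a\psi)(\xi):=\nabla\psi(\xi)+\xi\psi(\xi)/2$ satisfies $\mathsf a(\chi\psi_0)=\psi_0\nabla\chi$ and $\mathcal F\mathsf a=i\,\mathsf a\mathcal F$. Plancherel's theorem thus gives

$$\int|\tilde\chi|^2d\gamma=1,\qquad\int\|\nabla\tilde\chi\|^2d\gamma=\int\|\nabla\chi\|^2d\gamma\le2\Lambda+1.$$

Let $Y$ have the law $|\tilde\chi|^2\gamma$, that is, the Lebesgue density $|\mathcal F\psi|^2$. Gross's inequality [7] states that $\int u^2\ln u^2\,d\gamma\le2\int\|\nabla u\|^2d\gamma$ if $\int u^2d\gamma=1$. For $u=|\tilde\chi|$ it shows that the relative entropy of the law of $Y$ with respect to $\gamma$ is at most $4\Lambda+2$. The variational formula for relative entropy and (7) now yield

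$$\theta\,\mathbb E\|Y\|_U\le4\Lambda+2+2m+\theta^2/2,\qquad\theta>0.$$

Optimizing $\theta$ and using $m\ge1$, we get $\mathbb E\|Y\|_U\le\sqrt{8(m+\Lambda)}$.

By Plancherel's theorem again, the characteristic function of $Y$ at $\xi'\in E'$ equals $\int\psi(\xi+2\xi')\psi(\xi)\,d\xi$. It vanishes unless $2\xi'\in O-O=2O$. Hence $2sY$ is admissible for $S$, which proves (8).

Finally, Doob's inequality gives $\mathbb P(\sup_{t\le1}\|B_t\|_S\ge2w(S))\le1/2$. So $\Lambda_S(2w(S))\le\ln2\le m$, and the last assertion follows. ∎

For convex sets we need a known consequence of the link between entropy and small ball probabilities found by Kuelbs and Li [9].

**Theorem 4.5** ([1, 10]) *Let $M\subset\mathcal H$ be compact and absolutely convex with $\ln\mathcal N(M,\delta)\preceq\delta^{-p}$, where $0<p<2$. Let $G$ be the isonormal Gaussian process on $\mathcal H$, in a version that is continuous on $M$. Then, as $s\to0$,*

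$$-\ln\mathbb P\Big(\sup_{x\in M}|G(x)|\le s\Big)\preceq s^{-2p/(2-p)}.$$

Indeed, a continuous version exists by Dudley's theorem. By the duality theorem of [1], the set $\{\langle v,\cdot\rangle:v\in B_{\mathcal H}\}$ has entropy $O(\delta^{-p})$ in $C(M)$. This set is the Cameron–Martin unit ball of $G$, and [10, Theorem 1.2] converts its entropy bound into the stated estimate.

The lower bounds come from a single construction, which combines moment matching with Lindeberg's replacement argument. A qualitative precursor is the theorem of Nemirovskii and Semenov [11] that polynomials do not approximate all uniformly continuous functions on $B_{\ell_2}$.

Let $d,J\ge1$ be integers with $J\le2^d$, let $0<16\varepsilon\le r\le1$, and put $\eta:=4\varepsilon/\sqrt J$. By comparison of volumes, the ball of radius $4\eta$ in $\mathbb R^d$ contains a set $\mathcal Y$ of $4^d$ points with mutual distances at least $\eta$. Let

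$$\mathcal Y^*:=\{\lambda y:y\in\mathcal Y,\ \lambda\in\mathbb R,\ \|\lambda y\|\le r\}\supset\mathcal Y.$$

Let $V(d,J,r,\varepsilon)$ be the set of $(y_1,\dots,y_J)\in(\mathcal Y^*)^J$ for which at most one $y_j$ lies outside $\mathcal Y$. The points of $\mathcal Y^J$ have norm at most $16\varepsilon$, so those of $V(d,J,r,\varepsilon)$ have norm at most $2r$.

**Proposition 4.6** *Suppose that $W$ contains the image of $V:=V(d,J,r,\varepsilon)$ under an affine isometry. Then every kernel (1) satisfies*

$$A_k(\varepsilon)\ge\frac\varepsilon2\Big(\sum_{l>n}a_l\Big)^{-1/2},\qquad\text{where}\quad n:=\Big\lfloor\frac{rd\sqrt J}{700\,\varepsilon}\Big\rfloor.\tag{9}$$

**Proof:** We identify $V$ with its image. The polynomials of degree at most $d$ on $\mathbb R^d$ form a space of dimension $\binom{2d}d<4^d$, so some non-zero signed measure on $\mathcal Y$ annihilates them. Normalizing its positive and negative parts gives probability measures $\mathrm P,\mathrm Q$ on $\mathcal Y$ with disjoint supports and equal moments up to degree $d$. The supports of $\mathrm P^J$ and $\mathrm Q^J$ have distance at least $\eta\sqrt J=4\varepsilon$. Let

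$$f:=\min\{\operatorname{dist}(\cdot,\operatorname{supp}\mathrm P^J),\,4\varepsilon\}\in\mathrm{Lip}.$$

Suppose that a polynomial $q$ of degree at most $n$ satisfies $|f-q|\le3\varepsilon/2$ on $V$. Then $|q|\le6\varepsilon$ on $V$ and $\int q\,d(\mathrm Q^J-\mathrm P^J)\ge\varepsilon$. Replace the factors $\mathrm P$ by $\mathrm Q$ one at a time. This shows that all blocks but one can be fixed at points of $\mathcal Y$ so that the resulting polynomial $\tilde q$ on $\mathbb R^d$ satisfies

$$\int\tilde q\,d(\mathrm Q-\mathrm P)\ge\varepsilon/J,\qquad|\tilde q|\le6\varepsilon\ \text{ on }\mathcal Y^*.$$

A univariate polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ is bounded by $(|\zeta|+\sqrt{1+|\zeta|^2})^n\le e^{n|\zeta|}$ at $\zeta\in\mathbb C$, by Bernstein's lemma [14, Section 5.5]. By Cauchy's estimate, its $l$-th coefficient is at most $(en/l)^l$ in absolute value. We apply this along the segments of $\mathcal Y^*$. For $y\in\mathcal Y$ and $l>d$, the homogeneous part $\tilde q_l$ of degree $l$ then satisfies

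$$|\tilde q_l(y)|\le6\varepsilon\Big(\frac{4e\,n\eta}{rd}\Big)^l\le6\varepsilon\,16^{-l},$$

where we used $256e<700$. The parts of degree at most $d$ are annihilated by $\mathrm Q-\mathrm P$. Hence $\varepsilon/J\le12\varepsilon\sum_{l>d}16^{-l}<\varepsilon2^{-d}$, which contradicts $J\le2^d$.

Now let $h\in H$ satisfy $\|f-h\|_\infty\le\varepsilon$. Truncating a minimal representation (6) at degree $n$ changes $h$ on $W$ by at most $\|h\|_H(\sum_{l>n}a_l)^{1/2}$. By what we have just shown, this quantity exceeds $\varepsilon/2$. ∎

***Proof of Theorem 2.1:*** Let $S_r:=\{t-t':t,t'\in T,\ \|t-t'\|\le r\}$. For every $\delta>0$, the set $T$ is covered by $\mathcal N(W,\max\{\delta,\varepsilon\})$ balls of radius $\delta$. Dudley's entropy bound for increments [18, Corollary 2.2.8] therefore gives

$$w(S_r)\le C\int_0^r\sqrt{\ln\mathcal N(W,\max\{\delta,\varepsilon\})}\,d\delta.\tag{10}$$

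Since the integrand is non-increasing, we obtain, with a larger $C$,

$$w(T)\le1+w(S_2)\le1+C\varepsilon\sqrt m+C\int_\varepsilon^1\sqrt{\ln\mathcal N(W,\delta)}\,d\delta.$$

Propositions 4.4 and 4.2 now give the assertion. ∎

***Proof of Theorem 2.2:*** We start with two reductions, which also apply to Theorem 2.3. Multiplication by $\exp(\pm\sigma^2\|\cdot\|^2)$ maps $\mathrm{Lip}$ into a constant multiple of itself. Hence the functions $A_k$ of (2) and of the corresponding exponential kernel bound each other, up to constant factors in their values and arguments. Such factors do not affect our rates, so we may assume that $k$ is of the form (1).

Next, let $n=n(\varepsilon)$ lie between two positive powers of $1/\varepsilon$. If (4) holds and $n$ is allowed in Proposition 4.2, then (3) and regularity give $\ln A_k(10\varepsilon)\preceq nL$. If the inequality in (9) holds for $n$, then regularity gives $\ln A_k(\varepsilon)\succeq nL$. It thus suffices to estimate these degrees. Note that (4) implies $m\preceq\varepsilon^{-p}$.

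i) For $p>2$, the degree in Theorem 2.1 is $O(\varepsilon^{-p})$. For $p<2$, put $r:=(4a/(pL))^{1/p}$, so that $\mathcal N(W,r)\le\varepsilon^{-p/4}$. From each ball of a minimal $r$-cover of $W$ that meets $T$, pick one point of $T$. This gives $T_0\subset T$ with $|T_0|\le\varepsilon^{-p/4}$ and $T\subset T_0+S_{2r}$. By (10), $w(S_{2r})\preceq r^{1-p/2}\asymp L^{1/2-1/p}$. Lemma 4.3 and Proposition 4.4 yield

$$\Gamma(T)\preceq\varepsilon^{-p/4}+\varepsilon^{-p/2}L^{1/2-1/p}.$$

Hence Proposition 4.2 applies with $n\asymp\varepsilon^{-1-p/2}L^{1/2-1/p}$.

ii) An ellipsoid with semi-axes of order $j^{-1/p}$ satisfies (4), see [4, Section 1.3]. It contains a ball of radius $16\varepsilon$ and dimension $d\asymp\varepsilon^{-p}$, and hence a copy of $V(d,1,16\varepsilon,\varepsilon)$. Thus (9) holds with $n\asymp\varepsilon^{-p}$, which settles the case $p>2$.

For $p<2$ define

$$\varepsilon_i:=2^{-i},\qquad d_i:=\lceil pi\rceil,\qquad J_i:=\lfloor2^{pi}/d_i\rfloor,\qquad r_i:=i^{-1/p}.$$

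For $i\ge i_0$, with $i_0$ large, we have $1\le J_i\le2^{d_i}$ and $16\varepsilon_i\le r_i\le1/2$. Regard $V_i:=V(d_i,J_i,r_i,\varepsilon_i)$ as a subset of $\ell_2$, and put $W:=\{0\}\cup\bigcup_{i\ge i_0}V_i$. Each $V_i$ is compact and lies in $2r_iB_{\ell_2}$, so $W$ is a compact subset of $B_{\ell_2}$. At $\varepsilon=\varepsilon_i$, the degree in (9) is of order $2^{i(1+p/2)}i^{1/2-1/p}$. Since $A_k$ is monotone, $\ln A_k(\varepsilon)\succeq R_p(\varepsilon)$ follows for all small $\varepsilon$.

It remains to verify (4). We may use balls with arbitrary centers, which changes the radius by at most a factor of two. Let $0<\delta<1$. All $V_i$ with $2r_i\le\delta$ lie in one $\delta$-ball. The other indices satisfy $i<(2/\delta)^p$, and for them we distinguish two cases.

- If $\delta\ge32\varepsilon_i$, then $V_i$ lies within distance $\delta/2$ of a union of $J_i4^{d_i}\le8^{d_i}$ segments of length at most one. Here $d_i\preceq\delta^{-p}$.
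- If $\delta<32\varepsilon_i$, then $V_i$ is itself a union of at most $J_i4^{d_iJ_i}\le8^{d_iJ_i}$ such segments. Here $d_iJ_i\le\varepsilon_i^{-p}\preceq\delta^{-p}$.

Each segment is covered by $2/\delta$ balls of radius $\delta/2$. Altogether, $\exp(O(\delta^{-p}))$ balls of radius $\delta$ cover $W$. ∎

***Proof of Theorem 2.3:*** i) By Theorem 2.2 we may assume $p<2$. Since $W$ is convex, its absolutely convex hull is $M=\{\lambda x-(1-\lambda)x':x,x'\in W,\ \lambda\in[0,1]\}$. Discretizing $x$, $x'$ and $\lambda$ gives

$$\mathcal N(M,3\delta)\le(1+1/\delta)\,\mathcal N(W,\delta)^2.\tag{11}$$

Put $\kappa:=2p/(2-p)$ and $\varphi(s):=-\ln\mathbb P(\sup_M|G|\le s)$. By Theorem 4.5, $\varphi(s)\le Cs^{-\kappa}$ on $(0,1]$. Since $\sup_M|G|$ has moments of all orders, $\varphi(s)$ decays faster than every power as $s\to\infty$. Moreover, $T\subset M$ implies $\mathbb P(\|g\|_T\le s)\ge e^{-\varphi(s)}$. Note that $\varphi$ does not depend on $\varepsilon$.

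We use the Lévy–Ciesielski expansion $B_t=\sum_{j\ge0}\sum_i\Delta_{j,i}(t)g_{j,i}$ on $[0,1]$. Here the $g_{j,i}$ are independent copies of $g$, and level $j$ has at most $2^j$ non-negative functions $\Delta_{j,i}$, whose sum is at most $2^{-j/2}$. Let $s_j>0$ satisfy $\sum_js_j<s$. If $\|g_{j,i}\|_T\le2^{j/2}s_j$ for all $j,i$, then $\sup_{t\le1}\|B_t\|_T<s$. By independence,

$$\Lambda_T(s)\le\sum_{j\ge0}2^j\varphi(2^{j/2}s_j).\tag{12}$$

Let $1<p<2$, so that $\kappa>2$. Choose $\alpha>0$ with $\kappa(1/2-\alpha)>1$, and put $s_j:=cs2^{-\alpha j}$ with a small constant $c$. Since $\varphi(u)\le Cu^{-\kappa}$ for all $u>0$, (12) gives $\Lambda_T(s)\le Cs^{-\kappa}$. For $s:=\varepsilon^{1-p/2}$ we have $s^{-\kappa}=\varepsilon^{-p}$, so (8) yields $\Gamma(T)\preceq\varepsilon^{1-p}$. Proposition 4.2 thus applies with $n\asymp\varepsilon^{-p}$.

Let $p<1$, so that $\kappa<2$. Choose $\alpha\in(0,1/4)$ with $\kappa(1/2+\alpha)<1$. For $j_0\in\mathbb N$, put $s:=2^{-j_0/2}$ and $s_j:=cs2^{-\alpha|j-j_0|}$, with a small $c$ depending only on $\alpha$. In (12) we use $\varphi(u)\le Cu^{-\kappa}$ for $j\le j_0$ and $\varphi(u)\le Cu^{-4}$ for $j>j_0$. This gives

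$$\Lambda_T(s)\le C2^{j_0}\sum_{i\ge0}\Big(2^{-i(1-\kappa(1/2+\alpha))}+2^{-i(1-4\alpha)}\Big)\le C's^{-2}.$$

By (8), $\Gamma(T)\le6\sqrt{s^2m+C'}$. Letting $j_0\to\infty$ shows that $\Gamma(T)$ is bounded independently of $\varepsilon$. Proposition 4.2 thus applies with $n\asymp\varepsilon^{-1}$.

ii) A convex set with two points contains a segment of some length $2r>0$, which is a copy of $V(1,1,r,\varepsilon)$ for all small $\varepsilon$. Hence (9) holds with $n\asymp\varepsilon^{-1}$. Ellipsoids were treated, for every $p$, in the proof of Theorem 2.2. ∎

***Proof of Corollary 2.4:*** The lower bound in i) is the classical margin argument. Consider any kernel with a feature map $\Phi$ satisfying $\|\Phi\|\le c$. Choose $N\ge\mathcal N(W,4\varepsilon)$ points $x_i\in W$ with mutual distances at least $4\varepsilon$. Averaging over signs gives $\varsigma_i=\pm1$ with $\|\sum_i\varsigma_i\Phi(x_i)\|\le c\sqrt N$. For $\varepsilon\le1/2$, the values $2\varepsilon\varsigma_i$ at the points $x_i$ extend to some $f\in\mathrm{Lip}$. If $\|f-h\|_\infty\le\varepsilon$, then

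$$N\varepsilon\le\sum_i\varsigma_ih(x_i)\le c\sqrt N\,\|h\|_H.$$

Thus $A_k(\varepsilon)\ge\varepsilon\sqrt{\mathcal N(W,4\varepsilon)}/c$, and $\ln A_k(\varepsilon)\succeq\varepsilon^{-p}$ for every $p>0$. The upper bound in i) is contained in Theorems 2.2 and 2.3.

For the lower bound in ii), combine this estimate with the bound $\ln A_k(\varepsilon)\succeq\varepsilon^{-1}L$ proved above for sets containing a segment. For the upper bound, apply Theorem 2.2 or 2.3 with exponents $p'\notin\{1,2\}$ decreasing to $p$. ∎

## References

[1] S. Artstein, V. Milman, and S. J. Szarek. Duality of metric entropy. *Ann. of Math.*, 159:1313–1328, 2004.

[2] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.*, 14:187–214, 1961.

[3] M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 73:331–355, 1967.

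[4] B. Carl and I. Stephani. *Entropy, Compactness and the Approximation of Operators*. Cambridge University Press, 1990.

[5] A. Christmann and I. Steinwart. Universal kernels on non-standard input spaces. In *Advances in Neural Information Processing Systems 23*, pages 406–414, 2010.

[6] C. Fiedler. Statistical learning theory for distributional classification. *arXiv:2601.14818*, 2026.

[7] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97:1061–1083, 1975.

[8] J. C. Guella. On Gaussian kernels on Hilbert spaces and kernels on hyperbolic spaces. *J. Approx. Theory*, 279, 2022.

[9] J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.*, 116:133–157, 1993.

[10] W. V. Li and W. Linde. Approximation, metric entropy and small ball estimates for Gaussian measures. *Ann. Probab.*, 27:1556–1578, 1999.

[11] A. S. Nemirovskii and S. M. Semenov. On polynomial approximation of functions on Hilbert space. *Math. USSR-Sb.*, 21:255–277, 1973.

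[12] D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, pages 208–219. Birkhäuser, 1964.

[13] M. Pegoraro. Kernel mean embeddings: universal Fourier families with sharp inverse bounds. *arXiv:2612.02715*, 2026.

[14] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[15] Z. Shi, J. Fan, L. Song, D.-X. Zhou, and J. A. K. Suykens. Nonlinear functional regression by functional deep neural network with kernel embedding. *arXiv:2401.02890*, 2024.

[16] S. Smale and D.-X. Zhou. Estimating the approximation error in learning theory. *Anal. Appl.*, 1:17–41, 2003.

[17] Z. Szabó, B. K. Sriperumbudur, B. Póczos, and A. Gretton. Learning theory for distribution regression. *J. Mach. Learn. Res.*, 17, 2016.

[18] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

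[19] T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *arXiv:2112.00423*, 2021.

[20] G. Wynne and A. B. Duncan. A kernel two-sample test for functional data. *J. Mach. Learn. Res.*, 23, 2022.

[21] V. A. Yudin. The multidimensional Jackson theorem. *Math. Notes*, 20, 1976.

[22] T.-Y. Zhou, N. Suh, G. Cheng, and X. Huo. Neural operators for nonlinear functionals on RKHS. *arXiv:2403.12187*, 2024.

[23] J. Ziegel, D. Ginsbourger, and L. Dümbgen. Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. *arXiv:2206.07588*, 2022.
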